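\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\boldsymbol A}
\newcommand{\B}{\boldsymbol B}
\newcommand{\X}{\boldsymbol X}
\newcommand{\rX}{\boldsymbol{\mathsf X}}
\newcommand{\va}{\boldsymbol a}
\newcommand{\vb}{\boldsymbol b}
\newcommand{\D}{\mathcal D}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Sh}{\mathcal S}
\newcommand{\T}{\mathcal T}
\newcommand{\U}{\mathcal U}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\dH}{\dim_{\mathrm H}}
\newcommand{\dP}{\dim_{\mathrm P}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Prob}{\operatorname{P}}

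\begin{document}
\title{Exact Thresholds for Matrix Completion\\ from a Band of Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that, in almost every pair of row and column bases, a fixed set of $k$ entries of a random $n\times n$ matrix achieves the recovery thresholds of $k$ generic linear measurements. The entries form a band of cyclically wrapped diagonals and do not depend on the distribution. A random matrix concentrated on a set of Hausdorff dimension $s$ can be completed with zero error probability from $k>s$ such entries. If the set has packing dimension $s$, then $k>s/(1-\beta)$ entries allow $\beta$-H\"older continuous completion with arbitrarily small error probability. These thresholds hold for every $n$, with no constant, logarithmic, or lower-order loss. We also prove that band entries obey the dimension formula of the Marstrand--Mattila projection theorem, scale by scale. For bands made of whole diagonals, we obtain absolute continuity and a strong converse: if the lower local dimension exceeds $k$, every decoder fails with probability 1. The null-space property, on which earlier results rest, is false in this setting. We replace it by a zero--one law for the information contained in a band.
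\end{abstract}

\section{Introduction}

In matrix completion, one observes some entries of a matrix and infers the others from a structural assumption, usually low rank. Randomly placed entries determine an incoherent low-rank matrix \cite{CR}, and algebraic criteria identify deterministic patterns that determine a generic one \cite{KTT,PBN,Ts}. Beyond low rank, Kir\'aly and Theran \cite{KT} treat random sampling of analytic varieties, at the price of a coherence factor and a logarithmic factor.

Much more is known when entries are replaced by generic linear measurements. In the theory of lossless analog compression \cite{WV,ABDKR,BGS1}, $k$ such measurements determine, with probability 1, any random vector concentrated on a set of Hausdorff dimension less than $k$. H\"older continuous decoders are obtained in \cite{SRAB,BGS2}, and a converse in \cite[Proposition 1.4]{BGS2}.

Riegler, Koliander, Stotz, and B\"olcskei \cite{RKSB} proposed to base matrix completion on this notion of low description complexity. They proved that the same thresholds hold for the rank-1 measurements $\va_i\tp\X\vb_i$, $i=1,\dots,k$. Every measurement there has its own pair of generic vectors. Entries are different. The entries of $\X\in\R^{n\times n}$ in the bases $\A=(\va_1\dots\va_n)$ and $\B=(\vb_1\dots\vb_n)$ are those of $\A\tp\X\B$, and observing a set $\Omega$ of $k$ positions yields
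\begin{equation}\label{eq:Phi}
\Phi_{\A,\B}(\X)=(\va_i\tp\X\vb_j)_{(i,j)\in\Omega}\in\R^k .
\end{equation}
The model of \cite{RKSB} is of this form when $\Omega$ lies on the main diagonal, which forces $k\le n$. Already matrices of rank 1 have dimension $2n-1$, so completion requires each vector to be used many times. Some genericity of the bases is needed, as sparse matrices show; it plays the role of incoherence. Is dimension still the threshold for \eqref{eq:Phi}?

The methods of \cite{ABDKR,BGS1,RKSB} cannot answer this. They show that the kernel of a generic measurement map misses any given set of dimension less than $k$, apart from the origin. The kernel of \eqref{eq:Phi} contains a rank-1 matrix as soon as one entry is unobserved. Results on the related sketches $\X\mapsto\A\tp\X\B$ with thin $\A,\B$ rely on specific structure, such as distributed sparsity \cite{DSBN}.

The question is also one about restricted families of projections \cite{FO}. The Marstrand--Mattila theorem \cite[Chapter 9]{Ma} says that almost every linear map to $\R^k$ preserves Hausdorff dimension up to $k$. The maps \eqref{eq:Phi} depend on only $2n^2$ parameters and in general violate the transversality condition behind that theorem. Sharp results without transversality include those for osculating spaces of nondegenerate curves \cite{GGW} and for generic two-parameter families of planes in $\R^4$ \cite{CSWZ}. We know of no such result covering \eqref{eq:Phi} for general $n$ and $k$.

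\emph{Contributions.}
We answer the question affirmatively for all $n$ and $k$, with an explicit pattern $\Omega$. Both probabilistic recovery theorems of \cite{RKSB} hold for entries with unchanged thresholds, and they are special cases of our results. We further determine the information carried by the observed entries at every scale, which gives a sharp projection theorem. When $n$ divides $k$, we prove a strong converse. As in \cite{RKSB}, the results concern the existence of decoders and not their computational cost.

The proofs rest on one feature of a band. Adding a multiple of a row to its neighbor changes, in effect, only one observation. Along such a one-parameter family, which we call a pencil, the problem reduces to projecting the plane onto a line, where Kaufman's argument \cite{Ka} applies. These row operations generate the special linear group. The information in a band is therefore the same for almost all $\A$, and hence invariant under cyclic shifts of the rows. An extremal argument for submodular functions turns this symmetry into the exact threshold.

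The use of information at finite precision in projection problems goes back to work such as \cite{HS,LS}. Two algebraic facts guided our argument: consecutive positions of a cyclic code form an information set, and a generic redundancy among measurements constrains every other solution, as in Connelly's work on rigidity \cite{Co}.

\emph{Organization of the paper.}
Section \ref{sec:main} states the results, and Section \ref{sec:ex} gives examples and limitations. Section \ref{sec:rec} deduces the recovery theorems from a separation property. Sections \ref{sec:info} and \ref{sec:stable} develop the analytic and combinatorial tools. Sections \ref{sec:sep}--\ref{sec:conv} complete the proofs.

\emph{Notation.}
Throughout, $n\ge2$, row and column indices are taken modulo $n$, and logarithms are to base 2. Random matrices are set in sans-serif type. We write $\|\cdot\|_2$ for the Euclidean norm of a vector or matrix, $\chi_\U$ for an indicator function, and $\Phi_*\mu$ for an image measure. ``Almost all'' (a.a.) refers to Lebesgue measure unless stated otherwise. For a Borel probability measure $\mu$, set
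\[
h_\mu(\X,t)=-\log\mu\{\X':\|\X'-\X\|_2\le2^{-t}\}.
\]
The lower and upper local dimensions $\underline{\dim}(\mu,\X)$ and $\overline{\dim}(\mu,\X)$ are the lower and upper limits of $h_\mu(\X,t)/t$ as $t\to\infty$. Hausdorff and packing dimension are denoted by $\dH$ and $\dP$; the latter never exceeds upper Minkowski dimension. If $\U$ is Borel and $\mu(\U)=1$, then \cite[Chapter 10]{Fa}
\begin{equation}\label{eq:loc}
\underline{\dim}(\mu,\X)\le\dH(\U),\qquad \overline{\dim}(\mu,\X)\le\dP(\U)\qquad\text{for $\mu$-a.a. }\X .
\end{equation}

\section{Main Results}\label{sec:main}

\begin{definition}
The $q$-th diagonal is $\D_q=\{(i,i+q):i=1,\dots,n\}$. A \emph{band} is a nonempty set $\Omega$ such that, for some $d\in\{0,\dots,n-1\}$,
\[
\D_0\cup\dots\cup\D_{d-1}\subseteq\Omega\subseteq\D_0\cup\dots\cup\D_d .
\]
\end{definition}

Bands of every size from $1$ to $n^2$ exist. From now on, $\Omega$ is an arbitrary band, $k$ is its size, and $\Phi_{\A,\B}$ is given by \eqref{eq:Phi}. Further, $\rX$ is an $n\times n$ random matrix with distribution $\mu$.

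\begin{theorem}\label{th1}
Suppose that $\underline{\dim}(\mu,\rX)<k$ with probability 1. This is the case if $\Prob[\rX\in\U]=1$ for a Borel set $\U$ with $\dH(\U)<k$. Then, for a.a. $(\A,\B)$, there is a Borel mapping $g\colon\R^k\to\R^{n\times n}$ with
\[
\Prob[g(\Phi_{\A,\B}(\rX))\ne\rX]=0 .
\]
\end{theorem}
\begin{proof}See Section \ref{sec:rec}.\end{proof}

Thus $\lfloor s\rfloor+1$ entries, in positions fixed in advance, complete a random matrix of dimension $s<n^2$. The same entries also allow robust completion.

\begin{theorem}\label{th2}
Let $\beta\in(0,1)$ and $\varepsilon>0$. Suppose that $\Prob[\rX\in\U]=1$ for a Borel set $\U$ with $\dP(\U)<k(1-\beta)$. Then, for a.a. $(\A,\B)$, there is a $\beta$-H\"older continuous mapping $g\colon\R^k\to\R^{n\times n}$ with
\[
\Prob[g(\Phi_{\A,\B}(\rX))\ne\rX]\le\varepsilon .
\]
\end{theorem}
\begin{proof}See Section \ref{sec:rec}.\end{proof}

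After padding with zeros, both theorems apply to $m_1\times m_2$ matrices, with $\A\in\R^{m_1\times n}$, $\B\in\R^{m_2\times n}$, and any $n\ge\max\{m_1,m_2\}$. Taking $n\ge k$ and $\Omega\subseteq\D_0$ gives Item ii) of Theorems 2.1 and 2.2 in \cite{RKSB}. For square matrices and $k>n$, the number of generic vectors drops from $2k$ to $2n$, and two matrix products compute all measurements.

Our substitute for the null-space property is the following statement, in which \emph{both} competing matrices must be typical.

\begin{proposition}\label{prp:sep}
Let $\mu$ have compact support. For a.a. $(\A,\B)$, there are Borel sets $\T_r\subseteq\operatorname{supp}\mu$, $r\in\mathbb N$, with $\sum_r(1-\mu(\T_r))<\infty$ and the following property. Let $\beta\in(0,1)$ and $s<k(1-\beta)$. For all sufficiently large $r$ and all $\X,\X'\in\T_r$,
\[
h_\mu(\X,r)\le sr\ \text{ and }\ \|\Phi_{\A,\B}(\X-\X')\|_2\le2^{-r}
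\quad\Longrightarrow\quad\|\X-\X'\|_2\le2^{-\beta r}.
\]
\end{proposition}
\begin{proof}See Section \ref{sec:sep}.\end{proof}

The next result describes the observed entries without any assumption on dimension.

\begin{theorem}\label{th3}\leavevmode
\begin{enumerate}[label=\roman*)]
\item Let $\mu$ have compact support. For a.a. $(\A,\B)$ and $\mu$-a.a. $\X$, with $\Phi=\Phi_{\A,\B}$,
\begin{equation}\label{eq:profile}
h_{\Phi_*\mu}(\Phi(\X),r)=\min_{0\le t\le r}\{h_\mu(\X,t)+k(r-t)\}+o(r)\qquad(r\to\infty).
\end{equation}
\item For every Borel set $\U\subseteq\R^{n\times n}$ and a.a. $(\A,\B)$,
\[
\dH(\Phi_{\A,\B}(\U))=\min\{k,\dH(\U)\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Section \ref{sec:proj}.\end{proof}

The right-hand side of \eqref{eq:profile} is the quantity that governs generic linear maps to $\R^k$ in the dimension profiles of Falconer and Howroyd \cite{FH}. To leading order, a band therefore loses nothing at any scale. Finally, we have a converse.

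\begin{theorem}\label{th4}
Suppose that $n$ divides $k$ and that $\underline{\dim}(\mu,\rX)>k$ with probability 1. Then, for a.a. $(\A,\B)$, the distribution of $\Phi_{\A,\B}(\rX)$ is absolutely continuous, and every Borel mapping $g\colon\R^k\to\R^{n\times n}$ satisfies
\[
\Prob[g(\Phi_{\A,\B}(\rX))\ne\rX]=1 .
\]
\end{theorem}
\begin{proof}See Section \ref{sec:conv}.\end{proof}

Suppose, for instance, that the lower local dimension equals $s$ almost surely and that $d$ whole diagonals are observed. The smallest error probability is then $0$ for $dn>s$ and $1$ for $dn<s$. The converse discussed in \cite[Section 2]{RKSB} covers all measurement matrices but requires an analytic distribution. Theorem \ref{th4} covers almost all bases and requires no regularity.

\section{Examples and Limitations}\label{sec:ex}

\begin{example}
The set of sums of a matrix of rank at most $p$ and a matrix with at most $q$ nonzero entries is countably $s$-rectifiable for $s=p(2n-p)+q$ \cite[Section 3]{RKSB}. Its packing dimension is therefore at most $s$. For every distribution on this set, Theorem \ref{th1} applies when $k>s$, and Theorem \ref{th2} when also $\beta<1-s/k$. The bounds in \cite{RKSB} for QR decompositions with sparse R-component and for attractors of recurrent iterated function systems can be used in the same way.
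\end{example}

Three natural strengthenings of Theorem \ref{th1} are false.

\begin{example}\leavevmode
\begin{enumerate}[label=\roman*)]
\item The inequality must be strict. Let $\rX$ be uniform on the unit sphere of a $(k+1)$-dimensional subspace. Any $k$ linear measurements are invariant under some reflection of this sphere, so the error probability is at least $1/2$.
\item One cannot recover all matrices in $\U$. If $\A,\B$ are invertible and $(i,j)\notin\Omega$, the rank-1 matrix $(\A\tp)^{-1}\boldsymbol e_i\boldsymbol e_j\tp\B^{-1}$ has the same measurements as the zero matrix. This happens even for $k=n^2-1$.
\item A pattern with equal row and column counts need not work. Let $n$ be even, and observe the two diagonal blocks of size $n/2$, which contain $n^2/2$ entries. Negating the other two blocks preserves rank and preserves null sets on the manifold of rank-1 matrices. No distribution with a positive density on this $(2n-1)$-dimensional manifold can thus be completed with zero error.
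\end{enumerate}
\end{example}

We leave open whether Theorem \ref{th4} holds for all $k$, whether the bases can be taken orthogonal, and whether rectangular matrices can be treated without padding.

\section{Proof of Theorems \ref{th1} and \ref{th2}}\label{sec:rec}

We begin with Theorem \ref{th1} for compactly supported $\mu$. Take $\Phi=\Phi_{\A,\B}$ and $\T_r$ from Proposition \ref{prp:sep}. Let $\Gamma$ consist of all $\X$ that lie in all but finitely many $\T_r$ and satisfy $\underline{\dim}(\mu,\X)<k$. By the Borel--Cantelli lemma, $\mu(\Gamma)=1$. Suppose that $\X,\X'\in\Gamma$ and $\Phi(\X)=\Phi(\X')$. Choose $s,\beta$ with $\underline{\dim}(\mu,\X)<s<k(1-\beta)$. The proposition applies for infinitely many $r$, so $\X=\X'$.

For general $\mu$, apply this to the normalized restrictions of $\mu$ to an exhausting sequence of open balls, and discard the countably many exceptional sets. For a.a. $(\A,\B)$, the mapping $\Phi$ is then one-to-one on a set of full measure, which we may take to be a countable union of compact sets. The inverse is continuous on the image of each of these sets. Extending it by zero gives a Borel mapping $g$.

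For Theorem \ref{th2}, we may restrict $\mu$ to a large ball at the cost of $\varepsilon/2$. Fix $s$ with $\dP(\U)<s<k(1-\beta)$, and let
\[
\Gamma_R=\{\X:\ \X\in\T_r\text{ and }h_\mu(\X,r)\le sr\text{ for all integers }r\ge R\}.
\]
By \eqref{eq:loc}, $\mu(\Gamma_R)\to1$. Choose $R$ so large that $\mu(\Gamma_R)\ge1-\varepsilon/2$ and Proposition \ref{prp:sep} applies for $r\ge R$. For $\X,\X'\in\Gamma_R$ with $\|\Phi(\X-\X')\|_2\le2^{-R}$, it gives
\[
\|\X-\X'\|_2\le2^\beta\|\Phi(\X-\X')\|_2^\beta .
\]
Since $\Gamma_R$ is bounded, the same holds for all pairs with a larger constant. So $\Phi|_{\Gamma_R}$ has a $\beta$-H\"older continuous inverse. Each of its components extends to a $\beta$-H\"older continuous function on $\R^k$ by \cite{Mc}.\qed

\section{Information at Finite Precision}\label{sec:info}

From here on, $\mu$ has compact support and $\X\in\operatorname{supp}\mu$. Let $\theta=(\A,\B)$ be a pair of invertible matrices, and put $Y^\theta_e(\X)=\va_i\tp\X\vb_j$ for $e=(i,j)$.

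A \emph{weight} is a real array $W=(W_e)$ indexed by the $n^2$ positions. It specifies a number of binary digits for each entry. Order, maximum $\vee$, minimum $\wedge$, positive part, and rounding act entrywise, and numbers are identified with constant weights. We write $|W|=\sum_eW_e$. The weight $W[c\mapsto t]$ is obtained by setting the value at $c$ to $t$, and $W[c,c'\mapsto t]$ by doing so at both $c$ and $c'$. Define
\begin{align*}
\Q_\theta(\X,W)&=\{\X':|Y^\theta_e(\X'-\X)|\le2^{-W_e}\text{ for all }e\},\\
I_\theta(\X,W)&=-\log\mu(\Q_\theta(\X,W)).
\end{align*}
We omit $\theta$ and $\X$ when they are clear.

For expressions $F,G$ depending on $\X$ and on weights, $F\lesssim G$ has the following meaning. There is a constant $C$ such that, for each $r\in\mathbb N$, the inequality $F\le G+C\sqrt r$ holds for all weights in question with values in $[-r,r]$, except for $\X$ in a set whose $\mu$-measure is $O(r^{-p})$ for every $p$. Constants may depend on $\mu$ and on the bases. This relation is transitive, and $F\approx G$ means that it holds in both directions. There are only polynomially many integer weights in $[-r,r]$. For integer weights, Markov's inequality therefore shows that
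\begin{equation}\label{eq:markov}
\int2^{F-G}\dd\mu=O(2^{\sqrt r})\ \text{ uniformly in the weights}\quad\Longrightarrow\quad F\lesssim G .
\end{equation}
All conditions on the bases considered below are Borel, as they can be checked on integer weights.

\begin{lemma}\label{lem:basic}
For every $\theta$, we have $I(0)\lesssim0$ and
\begin{align}
I(W)&\lesssim I(V)+|(W-V)_+|,\label{eq:lip}\\
I(V\vee W)+I(V\wedge W)&\lesssim I(V)+I(W).\notag
\end{align}
\end{lemma}
\begin{proof}
For integer $W$, a \emph{$W$-cell} is a level set of $\X\mapsto(\lfloor2^{W_e}Y_e(\X)\rfloor)_e$. Let $J(W)$ be minus the logarithm of the measure of the $W$-cell containing $\X$. The box $\Q(\X,W)$ contains this cell and lies in the union of the $3^{n^2}$ cells around it. Hence $I(W)\le J(W)$ and $\int2^{J(W)-I(W)}\dd\mu\le3^{n^2}$, which gives
\begin{equation}\label{eq:IJ}
I(W)\approx J(W).
\end{equation}
Summing over cells of positive measure, we find that $\int2^{J(0)}\dd\mu$ is finite and that
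\[
\int2^{J(V\vee W)-J(V)}\dd\mu\le2^{|(W-V)_+|},\qquad
\int2^{J(V\vee W)+J(V\wedge W)-J(V)-J(W)}\dd\mu\le1 .
\]
Indeed, each $V$-cell splits into $2^{|(W-V)_+|}$ cells of weight $V\vee W$. The second integral is at most $\sum\mu(\mathcal C)\mu(\mathcal C')/\mu(\mathcal R)=1$, where $\mathcal R$ runs over the $(V\wedge W)$-cells and $\mathcal C,\mathcal C'$ over the $V$-cells and $W$-cells in $\mathcal R$. Since $J(W)\le J(V\vee W)$, the claims for integer weights follow from \eqref{eq:markov}. For real weights, use $I(\lfloor W\rfloor)\le I(W)\le I(\lfloor W\rfloor+1)$.
\end{proof}

\begin{definition}
A \emph{pencil} is an ordered pair $(c,c')$ of distinct positions in the same column or the same row. If $c=(i,j)$ and $c'=(i',j)$, it is \emph{available} for $W$ if $W_{i,l}\le W_{i',l}$ for all $l\ne j$. In this case, $\theta_\tau$ denotes $\theta$ with $\va_i$ replaced by $\va_i+\tau\va_{i'}$. For two positions in the same row, exchange the roles of rows and columns and of $\A$ and $\B$.
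\end{definition}

Availability does not depend on $W_c$ and $W_{c'}$, and it is preserved by rounding down. Given a pencil, define the shell
\[
\Sh_\theta(\X,W)=\{\X'\in\Q_\theta(\X,W):|Y^\theta_{c'}(\X'-\X)|>2^{-W_{c'}-1}\}.
\]

\begin{lemma}\label{lem:pencil}
Fix a pencil $(c,c')$, and let $W$ range over the integer weights for which it is available.
\begin{enumerate}[label=\roman*)]
\item For every $\theta$ and a.a. $\tau$, we have $I_\theta(W)\lesssim I_{\theta_\tau}(W)$.
\item For a.a. $\theta$, and for $W_{c'}\le W_c$,
\begin{gather}
I(W[c\mapsto W_{c'}])+W_c-W_{c'}\lesssim-\log\mu(\Sh(\X,W)),\label{eq:shell}\\
I(W)\approx\min_{T\in\mathbb Z,\ W_{c'}\le T\le W_c}\{I(W[c,c'\mapsto T])+W_c-T\}.\label{eq:pencil}
\end{gather}
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $\theta$ and $M>0$, let $|\tau|\le M$, and set $\ell=\log(1+M)$. Suppose that the pencil is available for $V$ and that $V_c\le V_{c'}$. Then $\Q_{\theta_\tau}(\X,V)\subseteq\Q_\theta(\X,V-\ell)$, and likewise with $\theta$ and $\theta_\tau$ exchanged. By \eqref{eq:lip},
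\begin{equation}\label{eq:inv}
I_{\theta_\tau}(V)\approx I_\theta(V).
\end{equation}

Now let $W_{c'}\le W_c$ and $V=W[c\mapsto W_{c'}]$. If $\X'\in\Sh_{\theta_\tau}(\X,W)$, then $\X'\in\Q_\theta(\X,V-\ell)$. Moreover, $\delta_e=Y_e^\theta(\X'-\X)$ satisfies
\[
|\delta_c+\tau\delta_{c'}|\le2^{-W_c},\qquad|\delta_{c'}|>2^{-W_{c'}-1}.
\]
This confines $\tau$ to an interval of length at most $4\cdot2^{W_{c'}-W_c}$. By Fubini's theorem,
\[
\int_{-M}^M\int\frac{2^{W_c-W_{c'}}\mu(\Sh_{\theta_\tau}(\X,W))}{\mu(\Q_\theta(\X,V-\ell))}\dd\mu(\X)\dd\tau\le4 .
\]
By Markov's inequality and the Borel--Cantelli lemma, for a.a. $\tau$ the inner integral is at most $2^{\sqrt r}$ for all large $r$ and all such $W$ with values in $[-r,r]$. Together with \eqref{eq:markov}, \eqref{eq:lip}, and \eqref{eq:inv}, this proves \eqref{eq:shell} at $\theta_\tau$.

The box $\Q(\X,W)$ is the union of $\Q(\X,W[c'\mapsto W_c])$ and the shells $\Sh(\X,W[c'\mapsto T])$, $W_{c'}\le T<W_c$. So \eqref{eq:shell} gives ``$\gtrsim$'' in \eqref{eq:pencil} at $\theta_\tau$. The direction ``$\lesssim$'' holds for all bases by \eqref{eq:lip}. By \eqref{eq:inv}, the right-hand sides of \eqref{eq:pencil} at $\theta$ and $\theta_\tau$ agree up to $\approx$. This proves i) when $W_{c'}\le W_c$, and \eqref{eq:inv} covers the other case.

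We have shown that ii) holds at $\theta_\tau$ for every $\theta$ and a.a. $\tau$. Since $\theta\mapsto\theta_\tau$ preserves Lebesgue measure, Fubini's theorem gives ii) for a.a. $\theta$.
\end{proof}

The next lemma contains the zero--one law. Let $S$ shift weights down by one row, so that $(SW)_{i+1,j}=W_{i,j}$.

\begin{lemma}\label{lem:shift}
Fix a sign $\pm$. Let $W$ range over the integer weights such that, for every $i$, row $i$ exceeds row $i\pm1$ in at most one column. Then $I_\theta(SW)\approx I_\theta(W)$ for a.a. $\theta$.
\end{lemma}
\begin{proof}
Fix $\B$, and write $\A\preceq\A'$ if $I_{(\A,\B)}(W)\lesssim I_{(\A',\B)}(W)$ for these weights. Consider the operations $\va_i\mapsto\va_i+\tau\va_{i\pm1}$ and, for $\tau\neq0$, $\va_1\mapsto\tau\va_1$. For every $\A$ and a.a. $\tau$, each operation produces a matrix $\A'\succeq\A$. This follows from Lemma \ref{lem:pencil} i) for the first kind and from \eqref{eq:lip} for the second.

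Fix $\A$. A finite sequence of operations defines a smooth mapping $\Psi(\tau_1,\dots,\tau_L)$ into the invertible matrices. By transitivity and Fubini's theorem, $\A\preceq\Psi(\tau_1,\dots,\tau_L)$ for a.a. parameters. As indices are cyclic, iterated commutators of our operations give all transvections $\va_i\mapsto\va_i+\tau\va_j$. The images of the countably many mappings $\Psi$ therefore cover all invertible matrices.

Suppose that $\mathcal N=\{\A':\A\not\preceq\A'\}$ has positive measure. By Sard's theorem, some density point of $\mathcal N$ is a regular value attained by some $\Psi$. Near a preimage, $\Psi$ is a submersion, so $\Psi^{-1}(\mathcal N)$ has positive measure. This is a contradiction.

Hence $\A\preceq\A'\preceq\A$ for a.a. $(\A,\A')$. The same is true with $\A\boldsymbol P$ in place of $\A$, where $\boldsymbol P$ is the permutation matrix for which $\A\boldsymbol P$ has $i$-th column $\va_{i+1}$. Thus $\A\preceq\A\boldsymbol P\preceq\A$ for a.a. $\A$. Finally, $I_{(\A\boldsymbol P,\B)}(W)=I_{(\A,\B)}(SW)$.
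\end{proof}

\begin{definition}
Let $u\in[0,1]$. A \emph{band weight with floor $u$} equals $1$ on $d$ cyclically consecutive diagonals, where $0\le d\le n-1$. It takes arbitrary values in $[u,1]$ on one diagonal adjacent to these (on any one diagonal if $d=0$), and it equals $u$ elsewhere.
\end{definition}

Every band weight satisfies the row condition of Lemma \ref{lem:shift} for one of the two signs.

Call $\theta$ \emph{regular} if Lemma \ref{lem:pencil} ii) holds at $\theta$ for all pencils and Lemma \ref{lem:shift} for both signs. Almost all $\theta$ are regular. For regular $\theta$, fix $C$ and Borel sets $\T_r\subseteq\operatorname{supp}\mu$ with $1-\mu(\T_r)=O(r^{-p})$ for every $p$, as follows. On $\T_r$, these conclusions, those of Lemma \ref{lem:basic}, and \eqref{eq:IJ} all hold with error at most $C\sqrt r$ for weights with values in $[-2r,2r]$.

Let $r_l\to\infty$ and $\X_l\in\T_{r_l}$. By Lemma \ref{lem:basic}, the functions $w\mapsto I(\X_l,r_lw)/r_l$ on $[0,1]^{n\times n}$ are bounded and asymptotically equicontinuous. A subsequence therefore converges uniformly. We call any such limit $f$ a \emph{profile}. Applying the three lemmas to the weights $\lfloor r_lw\rfloor$ shows that every profile has the following properties.
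\begin{enumerate}[label=(F\arabic*)]
\item $f(0)=0$ and $f(w)\le f(v)+|(w-v)_+|$. In particular, $f$ is continuous and nondecreasing.
\item $f(v\vee w)+f(v\wedge w)\le f(v)+f(w)$.
\item If $(c,c')$ is available for $w$ and $w_{c'}\le w_c$, then $f(w)=f(w[c,c'\mapsto t])+w_c-t$ for some $t\in[w_{c'},w_c]$.
\item $f(Sw)=f(w)$ for every band weight $w$.
\end{enumerate}

\section{Stable Weights}\label{sec:stable}

In this section, weights take values in $[0,1]$, and $f$ is any function satisfying (F1)--(F4). Define the \emph{redundancy} $\Delta(w)=|w|-f(w)$. It is nondecreasing by (F1). By (F2),
\begin{equation}\label{eq:meet}
v,v'\le w\ \text{ and }\ \Delta(v)=\Delta(v')=\Delta(w)\quad\Longrightarrow\quad\Delta(v\wedge v')=\Delta(w).
\end{equation}

\begin{definition}
A weight $z$ is \emph{stable} if
\[
\Delta(w[c\mapsto z_{c'}])=\Delta(w)
\]
whenever $w\le z$, the pencil $(c,c')$ is available for $w$, and $z_{c'}<w_c$.
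\end{definition}

One should think of $z$ as the precision to which the entries are known. Stability says that a redundant digit of $c$ reveals the neighbor $c'$ up to that digit. The minimum of two stable weights is clearly stable.

By (F2) and continuity, there is a largest weight $\bar w\ge w$ with $f(\bar w)=f(w)$.

\begin{lemma}\label{lem:closure}
For every $w$, the weight $\bar w$ is stable.
\end{lemma}
\begin{proof}
Let $v\le\bar w$, let $(c,c')$ be available for $v$, and suppose that $a=\bar w_{c'}<v_c$. Take $t$ from (F3), applied to $v$, and put $v'=v[c'\mapsto t]\ge v$. By (F1),
\[
f(v')\le f(v[c,c'\mapsto t])+v_c-t=f(v).
\]
As $\bar w\wedge v'\ge v$, (F2) gives $f(\bar w\vee v')\le f(\bar w)$. Hence $t\le a$. Using (F1) again,
\[
f(v[c\mapsto a])\le f(v[c,c'\mapsto t])+a-t=f(v)-(v_c-a).
\]
Thus $\Delta(v[c\mapsto a])\ge\Delta(v)$, and equality follows by monotonicity.
\end{proof}

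The following statement is the core of the paper.

\begin{proposition}\label{prp:core}
Let $z$ be stable and $u=\min_ez_e$. Every band weight $w\le z$ with floor $u$ satisfies
\[
f(w)=f(u)+|w-u| .
\]
\end{proposition}
\begin{proof}
The claim is that $\Delta(w)=\Delta(u)$. Suppose that it fails; then $u<1$. The band weights $w\le z$ with floor $u$ form a compact set. Choose one that maximizes $\Delta(w)$ and, subject to this, minimizes $f(w)$. Then $\Delta(w)>\Delta(u)$.

Replace $z$ by $z\wedge\bar w$. This weight is stable by Lemma \ref{lem:closure}, its minimum is still $u$, and $w$ is still extremal. In addition,
\begin{equation}\label{eq:fz}
f(z)=f(w).
\end{equation}
Properties (F1)--(F4) are unaffected by the relabelings $(i,j)\mapsto(i,j+1)$ and $(i,j)\mapsto(-i,-j)$. We may therefore assume that $w=1$ on $\D_0,\dots,\D_{d-1}$ and $w=u$ on $\D_{d+1},\dots,\D_{n-1}$.

Put $c_i=(i,i)$ and $y_i=(i+1,i)$. The positions $y_i$ make up $\D_{n-1}$. The position $y_i$ lies below $c_i$, and $y_{i-1}$ lies to the left of $c_i$. Outside $\D_0$, a step down or to the left does not decrease $w$. Both pencils $(c_i,y_i)$ and $(c_i,y_{i-1})$ are thus available for $w$.

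\emph{Step 1: $z$ is constant on $\D_{n-1}$.}
Let $p_i=z_{y_i}$ and $t_i=\min\{p_{i-1},p_i\}$. Obtain $w^-$ from $w$ by replacing each $w_{c_i}$ by $\min\{w_{c_i},t_i\}$. By stability, each single replacement preserves $\Delta$. By \eqref{eq:meet},
\begin{equation}\label{eq:lower}
\Delta(w^-)=\Delta(w).
\end{equation}
Let $w'$ equal $t_i$ at $c_i$, equal $1$ on $\D_1,\dots,\D_d$, and equal $u$ elsewhere. It is a band weight with $w'\ge w^-$. Its shift $Sw'$ equals $t_i$ at $y_i$, equals $1$ on $\D_0,\dots,\D_{d-1}$, and equals $u$ elsewhere. Obtain $w''$ from $Sw'$ by raising each $t_i$ to $p_i$. Then
\begin{equation}\label{eq:chain}
Sw^-\le Sw'\le w''\le z .
\end{equation}
By (F4) and \eqref{eq:lower}, $\Delta(w'')\ge\Delta(Sw')=\Delta(w')\ge\Delta(w)$. So the band weights $Sw'$ and $w''$ both maximize $\Delta$. The choice of $w$ and \eqref{eq:fz} now give
\[
f(w)\le f(Sw')\le f(w'')\le f(z)=f(w).
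\]
It follows that $|Sw'|=|w''|$. Hence $p_i=t_i\le p_{i-1}$ for all $i$. As indices are cyclic, all $p_i$ and $t_i$ have a common value $t$.

\emph{Step 2: $t>u$.}
Suppose that $t=u$. If $d=0$, then $w^-=u$, and \eqref{eq:lower} contradicts $\Delta(w)>\Delta(u)$. If $d\ge1$, then $w^-$ is a band weight with floor $u$. By \eqref{eq:lower}, it maximizes $\Delta$ and satisfies $f(w^-)=f(w)-n(1-u)<f(w)$. This contradicts the choice of $w$.

\emph{Step 3: $z\ge t$ everywhere.}
Suppose not. Moving down a column from $\D_{n-1}$ to $\D_0$, we find positions $x=(i,j)\notin\D_0$ and $x'=(i+1,j)$ with $z_x\ge t>z_{x'}$. Note that $w_x\le w_{x'}\le z_{x'}<t$. Put
\[
v=w[x\mapsto t],\qquad v^-=w^-[x\mapsto t].
\]
Then $w\le v\le z$, so $f(v)=f(w)$.

For each $l$, the position $x$ lies outside row $l$ or outside column $l$. In the first case $(c_l,y_l)$ is available for $v$, and in the second case $(c_l,y_{l-1})$ is. Since $z=t$ at both neighbors, stability and \eqref{eq:meet} give $\Delta(v^-)=\Delta(v)$. Comparing with \eqref{eq:lower}, we obtain
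\begin{equation}\label{eq:det}
f(v^-)=f(w^-).
\end{equation}

Obtain $v^*$ from $v^-$ by replacing row $i+1$ by row $i+1$ of $z$. Then $v^-\le v^*\le z$. The pencil $(x,x')$ is available for $v^*$, because $Sw^-\le z$ by \eqref{eq:chain}. With $v^\circ=v^*[x\mapsto z_{x'}]$, stability gives
\[
f(v^*)-f(v^\circ)=t-z_{x'}>0 .
\]
On the other hand, $v^\circ\vee v^-=v^*$ and $v^\circ\wedge v^-\ge w^-$. So (F2) and \eqref{eq:det} give
\[
f(v^*)-f(v^\circ)\le f(v^-)-f(w^-)=0 ,
\]
a contradiction.

Steps 2 and 3 contradict $\min_ez_e=u$.
\end{proof}

\begin{corollary}\label{cor:formula}
Every band weight $w$ with floor $0$ satisfies
\[
f(w)=\min_{0\le u\le1}\{f(u)+|(w-u)_+|\}.
\]
\end{corollary}
\begin{proof}
The inequality ``$\le$'' is (F1). For the reverse, let $u=\min_e\bar w_e$. Then $w\vee u\le\bar w$ is a band weight with floor $u$. Lemma \ref{lem:closure} and Proposition \ref{prp:core} give $f(w)=f(w\vee u)=f(u)+|(w-u)_+|$.
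\end{proof}

\section{Proof of Proposition \ref{prp:sep}}\label{sec:sep}

Let $\theta$ be regular, and take the sets $\T_r$ from Section \ref{sec:info}. Suppose that the implication fails for $\X_l,\X_l'\in\T_{r_l}$ with $r_l\to\infty$. Passing to a subsequence, we may assume that $(\X_l,r_l)$ defines a profile $f$ and that the limits
\[
z_e=\lim_{l\to\infty}\min\{1,-r_l^{-1}\log|Y_e(\X_l'-\X_l)|\}
\]
exist. They lie in $[0,1]$ because the support of $\mu$ is bounded. The assumptions on $\X_l,\X_l'$ and \eqref{eq:lip} give
\[
f(1)\le s,\qquad z\ge\chi_\Omega,\qquad u:=\min_ez_e\le\beta .
\]
By Lemma \ref{lem:agree} below, $z$ is stable. Proposition \ref{prp:core} then yields the contradiction
\[
s\ge f(1)\ge f(\chi_\Omega\vee u)=f(u)+k(1-u)\ge k(1-\beta).
\]
This proves the proposition.\qed

\begin{lemma}\label{lem:agree}
The weight $z$ is stable.
\end{lemma}
\begin{proof}
Let $w\le z$, let $(c,c')$ be available for $w$, and suppose that $a=z_{c'}<w_c$. We must show that
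\begin{equation}\label{eq:goal}
f(w)-f(w[c\mapsto a])\ge w_c-a .
\end{equation}
By (F2), raising $w_{c'}$ does not increase the left-hand side. We may thus assume that $w_{c'}=a$. Fix $0<\eta<(w_c-a)/3$, drop the index $l$, and set $W=\lfloor r(w-\eta)\rfloor$.

We have $|Y_e(\X'-\X)|\le2^{-rw_e+o(r)}$ for all $e$. Since $a<1$, we also have $|Y_{c'}(\X'-\X)|=2^{-ra+o(r)}$. For large $l$, the triangle inequality therefore gives
\begin{align*}
\Q(\X,rw)&\subseteq\Q(\X',r(w-\eta)),\\
\Q(\X',r(w+\eta))&\subseteq\bigcup_T\Sh(\X,W[c'\mapsto T]).
\end{align*}
Here $T$ runs over the integers with $W_{c'}\le T\le r(a+\eta)$, all of which are at most $W_c$. The first inclusion and \eqref{eq:lip} at $\X'$ imply
\[
I(\X',r(w+\eta))\le r\big(f(w)+2n^2\eta+o(1)\big).
\]
The second inclusion, with \eqref{eq:shell} and \eqref{eq:lip} at $\X$, implies
\[
I(\X',r(w+\eta))\ge r\big(f(w[c\mapsto a])+w_c-a-(n^2+2)\eta-o(1)\big).
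\]
Letting $l\to\infty$ and then $\eta\to0$ proves \eqref{eq:goal}.
\end{proof}

\section{Proof of Theorem \ref{th3}}\label{sec:proj}

Let $\theta$ be regular, and let $\X$ lie in all but finitely many $\T_r$. By boundedness of the support, equivalence of norms, and \eqref{eq:lip},
\[
h_{\Phi_*\mu}(\Phi(\X),r)=I(r\chi_\Omega)+o(r),\qquad h_\mu(\X,t)=I(t)+o(r),
\]
uniformly in $0\le t\le r$. Every sequence of integers $r\to\infty$ has a subsequence along which $(\X,r)$ defines a profile. Corollary \ref{cor:formula} with $w=\chi_\Omega$ gives \eqref{eq:profile} along this subsequence. This proves i), as rounding $r$ changes both sides by $o(r)$.

In ii), the upper bound holds because $\Phi$ is Lipschitz. Let $0<\sigma<\dH(\U)$. By Frostman's lemma \cite[Theorem 8.8]{Ma}, a compact subset of $\U$ carries a probability measure $\mu$ with $h_\mu(\X,t)\ge\sigma t-O(1)$. By i), for a.a. $(\A,\B)$, the lower local dimension of $\Phi_*\mu$ is almost everywhere at least $\min\{\sigma,k\}$. By \eqref{eq:loc}, so is $\dH(\Phi(\U))$. Now let $\sigma$ increase to $\dH(\U)$ along a sequence.\qed

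\section{Proof of Theorem \ref{th4}}\label{sec:conv}

Here $\Omega=\D_0\cup\dots\cup\D_{d-1}$, and the hypothesis forces $d\le n-1$. Up to a null set, the space is covered by the countably many bounded sets
\[
\{\X:\|\X\|_2\le j,\ h_\mu(\X,t)\ge(k+1/j)t\text{ for all }t\ge j\},\qquad j\in\mathbb N .
\]
It suffices to treat the normalized restriction of $\mu$ to one of them. We may thus assume that $\mu$ has compact support and that $h_\mu(\X,t)\ge(k+\gamma)t-O(1)$ uniformly in $\X$, for some $\gamma\in(0,1]$. Every profile then satisfies $f(t)\ge(k+\gamma)t$ for constant weights $t$.

Put $\kappa=\gamma/(4n^2)$, and let $\omega_e=\kappa^{d-q}$ for $e\in\D_q$, $0\le q<d$. Fix a smooth, compactly supported probability density $\varphi$ on $\R$. Write $\varphi_T(y)=2^T\varphi(2^Ty)$, and similarly for other functions. Define kernels on $\R^k$ by
\[
K_r(\boldsymbol y)=\prod_{e\in\Omega}\varphi_{r\omega_e}(y_e).
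\]

\begin{lemma}\label{lem:smooth}
Let $\phi_j\colon\R^{n\times n}\to[-1,1]$, $j\in\mathbb N$, be Borel functions. For a.a. $\theta$,
\[
\sum_{j\ge1}\sum_{r\ge j}\big\|(\Phi_\theta)_*(\phi_j\mu)*(K_{r+1}-K_r)\big\|_{L^1}<\infty .
\]
\end{lemma}

We first deduce the theorem. With $\phi_j=1$, the lemma shows that $(\Phi_*\mu)*K_r$ converges in $L^1$. Its weak limit $\Phi_*\mu$ is therefore absolutely continuous.

Next, fix $L\in\mathbb N$. As $\mu$ has no atoms, every dyadic cube of side $2^{-j}$ can be split into $L$ Borel parts of equal measure. Let $\mathcal E_{j,a}$ be the union of the $a$-th parts, and let $\phi_{j,a}=\chi_{\mathcal E_{j,a}}-1/L$. This function has $\mu$-integral zero over each of the cubes. Since all $\omega_e\le\kappa$, it follows that
\[
\|\Phi_*(\phi_{j,a}\mu)*K_j\|_{L^1}=O(2^{-j}\|\nabla K_j\|_{L^1})=O(2^{-(1-\kappa)j}).
\]
Together with the lemma, this shows that the total variation norm of $\Phi_*(\phi_{j,a}\mu)$ tends to zero as $j\to\infty$, for a.a. $\theta$ and all $L$ and $a$. For such $\theta$ and every Borel mapping $g$,
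\[
\Prob[g(\Phi(\rX))=\rX]\le\sum_{a=1}^L\int\chi_{\mathcal E_{j,a}}(g(\Phi(\X)))\,\chi_{\mathcal E_{j,a}}(\X)\dd\mu
\le\frac1L+\sum_{a=1}^L\|\Phi_*(\phi_{j,a}\mu)\|_{\mathrm{TV}} .
\]
Letting $j\to\infty$ and then $L\to\infty$ proves the theorem.\qed

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
Changing one factor at a time, write $K_{r+1}-K_r=\sum_{c\in\Omega}K_{r,c}$, where
\[
K_{r,c}(\boldsymbol y)=\psi_{r\omega_c}(y_c)\prod_{e\ne c}\varphi_{r_e\omega_e}(y_e),\qquad\psi=\varphi_{\omega_c}-\varphi,\quad r_e\in\{r,r+1\}.
\]
Fix $c\in\D_q$, and let $c'$ be the position below $c$. Consider the pencil $(c,c')$. We will show that, for every regular $\theta$ and every $M>0$,
\begin{equation}\label{eq:decay}
\int_{-M}^M\big\|(\Phi_{\theta_\tau})_*(\phi\mu)*K_{r,c}\big\|_{L^1}\dd\tau=O(r^{-3})
\end{equation}
uniformly over Borel functions $|\phi|\le1$. The part of the double series belonging to $c$ then converges at $\theta_\tau$ for a.a. $(\theta,\tau)$. By Fubini's theorem it converges at a.a. $\theta$, as required.

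\emph{Discarding heavy cells.}
Let $t=\omega_c$, $u=2\kappa t$, and $\Omega'=\D_q\cup\dots\cup\D_{q+d-1}$. Let $v$ equal $1$ on $\Omega'\setminus\{c\}$ and $u$ elsewhere, and put $v'=v[c,c'\mapsto t]$. The weight $w=\chi_{\Omega'}[c'\mapsto t]$ is a band weight with floor $0$. For every profile, Corollary \ref{cor:formula} gives
\[
f(w)\ge\min_{0\le a\le1}\{(k+\gamma)a+k(1-a)+(t-a)_+\}=k+\gamma t .
\]
By (F1), $f(v')\ge f(w)-(1-t)$ and $f(v)\le k-1+n^2u$. Hence
\[
f(v')-f(v)\ge t+\gamma t/2 .
\]
As this holds for every profile, \eqref{eq:IJ} implies that, for all large $r$ and all $\X\in\T_r$,
\begin{equation}\label{eq:light}
J(\lfloor rv'\rfloor)-J(\lfloor rv\rfloor)\ge r(t+\gamma t/4).
\end{equation}
All cells here refer to $\theta$ and do not depend on $\tau$. We may assume that $\phi$ vanishes outside $\T_r$, since this changes \eqref{eq:decay} by $O(r^{-3})$.

\emph{Reduction to the plane.}
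Consider the contribution of one $\lfloor rv\rfloor$-cell $\mathcal R$. In $v$, the row of $c$ nowhere exceeds the row of $c'$. Hence $Y_e^{\theta_\tau}$ varies by $O(2^{-rv_e})$ on $\mathcal R$. For $e\in\Omega\setminus\{c\}$, we have $v_e-\omega_e\ge\kappa t$. Replacing these entries by constants on $\mathcal R$ therefore changes the convolution by $O(2^{-\kappa tr}\mu(\mathcal R))$ in $L^1$.

After this replacement, the $L^1$ norm equals $\|((\pi_\tau)_*\rho)*\psi_T\|_{L^1(\R)}$. Here $T=rt$, $\pi_\tau(x_1,x_2)=x_1+\tau x_2$, and $\rho$ is the image of $\phi\mu|_{\mathcal R}$ under $(Y^\theta_c,Y^\theta_{c'})$. The variation measure $|\rho|$ has total mass at most $\mu(\mathcal R)$. By \eqref{eq:light}, it gives mass at most $2^{-T-\gamma T/4}\mu(\mathcal R)$ to each dyadic square of side $2^{-\lfloor T\rfloor}$.

\emph{The planar estimate.}
Since $\psi$ is smooth, compactly supported, and has integral zero, $|\hat\psi(a)|^2/|a|\le C(1+a^2)^{-2}$. Plancherel's theorem and the substitution $\xi_2=\tau\xi_1$ give
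\begin{align*}
\int_{-M}^M\|((\pi_\tau)_*\rho)*\psi_T\|_{L^2}^2\dd\tau
&=C\int_{|\xi_2|\le M|\xi_1|}|\hat\rho(\xi)|^2\,\frac{|\hat\psi(2^{-T}\xi_1)|^2}{|\xi_1|}\dd\xi\\
&\le C2^{-T}\int_{\R^2}|\hat\rho(\xi)|^2(1+2^{-2T}\|\xi\|_2^2)^{-2}\dd\xi\\
&=C2^{T}\iint G(2^T(x-x'))\dd\rho(x)\dd\rho(x')\\
&\le C2^{-\gamma T/4}\mu(\mathcal R)^2 .
\end{align*}
Here $C$ changes from line to line, and $G$ is the inverse Fourier transform of $(1+\|\xi\|_2^2)^{-2}$, which is bounded and rapidly decreasing.

The convolutions are supported in a fixed bounded interval. By the Cauchy--Schwarz inequality, $\mathcal R$ thus contributes $O((2^{-\gamma tr/8}+2^{-\kappa tr})\mu(\mathcal R))$ to \eqref{eq:decay}. Summing over $\mathcal R$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABDKR} G. Alberti, H. B\"olcskei, C. De Lellis, G. Koliander, and E. Riegler, Lossless analog compression. \emph{IEEE Trans. Inf. Theory} 65 (2019).
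\bibitem{BGS1} K. Bara\'nski, Y. Gutman, and A. \'Spiewak, A probabilistic Takens theorem. \emph{Nonlinearity} 33 (2020).
\bibitem{BGS2} K. Bara\'nski, Y. Gutman, and A. \'Spiewak, Regularity of almost-surely injective projections in Euclidean spaces. arXiv:2301.11918.
\bibitem{CR} E. J. Cand\`es and B. Recht, Exact matrix completion via convex optimization. \emph{Found. Comput. Math.} 9 (2009).
\bibitem{CSWZ} A. Cohen, P. Shmerkin, H. Wang, and D. Zakharov, Spread-out Furstenberg sets II: general configurations and fractal restricted projections. arXiv:2610.13682.
\bibitem{Co} R. Connelly, Generic global rigidity. \emph{Discrete Comput. Geom.} 33 (2005).
\bibitem{DSBN} G. Dasarathy, P. Shah, B. N. Bhaskar, and R. D. Nowak, Sketching sparse matrices, covariances, and graphs via tensor products. \emph{IEEE Trans. Inf. Theory} 61 (2015).
\bibitem{Fa} K. Falconer, \emph{Techniques in Fractal Geometry}. Wiley, 1997.
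\bibitem{FH} K. Falconer and J. Howroyd, Packing dimensions of projections and dimension profiles. \emph{Math. Proc. Cambridge Philos. Soc.} 121 (1997).
\bibitem{FO} K. F\"assler and T. Orponen, On restricted families of projections in $\R^3$. \emph{Proc. London Math. Soc.} 109 (2014).
\bibitem{GGW} S. Gan, S. Guo, and H. Wang, A restricted projection problem for fractal sets in $\R^n$. \emph{Cambridge J. Math.} 12 (2024).
\bibitem{HS} M. Hochman and P. Shmerkin, Local entropy averages and projections of fractal measures. \emph{Ann. of Math.} 175 (2012).
\bibitem{Ka} R. Kaufman, On Hausdorff dimension of projections. \emph{Mathematika} 15 (1968).
\bibitem{KT} F. J. Kir\'aly and L. Theran, Coherence and sufficient sampling densities for reconstruction in compressed sensing. arXiv:1302.2767.
\bibitem{KTT} F. J. Kir\'aly, L. Theran, and R. Tomioka, The algebraic combinatorial approach for low-rank matrix completion. \emph{J. Mach. Learn. Res.} 16 (2015).
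\bibitem{LS} N. Lutz and D. M. Stull, Projection theorems using effective dimension. \emph{Proc. MFCS}, 2018.
\bibitem{Ma} P. Mattila, \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge Univ. Press, 1995.
\bibitem{Mc} E. J. McShane, Extension of range of functions. \emph{Bull. Amer. Math. Soc.} 40 (1934).
\bibitem{PBN} D. L. Pimentel-Alarc\'on, N. Boston, and R. D. Nowak, A characterization of deterministic sampling patterns for low-rank matrix completion. arXiv:1503.02596.
\bibitem{RKSB} E. Riegler, G. Koliander, D. Stotz, and H. B\"olcskei, Completion of matrices with low description complexity. arXiv:2303.03731.
\bibitem{SRAB} D. Stotz, E. Riegler, E. Agustsson, and H. B\"olcskei, Almost lossless analog signal separation and probabilistic uncertainty relations. \emph{IEEE Trans. Inf. Theory} 63 (2017).
\bibitem{Ts} M. C. Tsakiris, Low-rank matrix completion theory via Pl\"ucker coordinates. arXiv:2004.12430.
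\bibitem{WV} Y. Wu and S. Verd\'u, R\'enyi information dimension: Fundamental limits of almost lossless analog compression. \emph{IEEE Trans. Inf. Theory} 56 (2010).
\end{thebibliography}
\end{document}
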